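\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\va}{\bm a}\newcommand{\ve}{\bm e}\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}\newcommand{\vw}{\bm w}\newcommand{\vy}{\bm y}
\newcommand{\vz}{\bm z}\newcommand{\vxi}{\bm\xi}\newcommand{\vze}{\bm\zeta}
\newcommand{\val}{\bm\alpha}\newcommand{\vbe}{\bm\beta}
\newcommand{\mU}{\bm U}\newcommand{\mV}{\bm V}\newcommand{\mX}{\bm X}
\newcommand{\mY}{\bm Y}\newcommand{\mZ}{\bm Z}
\newcommand{\Ls}{\mathcal L}\newcommand{\sR}{\mathbb R}
\newcommand{\lp}{l_{\mathrm p}}\newcommand{\lneg}{l_{\mathrm n}}

\title{The Modality Gap of the Sigmoid Loss Is an Exact Reflection}
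\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sigmoid loss is widely used to train paired image and text encoders. At fixed temperature and bias, its optimal embedding is known when the dimension $d$ is at least the number $N$ of pairs: it consists of a simplex and its mirror image. In practice $N$ is far larger than $d$, no such simplex exists, and training need not reach a global minimum. In this paper, we prove that the mirror symmetry survives exactly, at every local minimum and for every $N$. First, we establish a dichotomy for a class of losses containing the sigmoid loss with logit scale $t$. Either the mean squared distance between positive pairs is $O((t+1)/d)$, or a single hyperplane reflection maps each image embedding to its text embedding. This threshold has the optimal order both for bounded $t$ and for $t$ proportional to $d$. Second, we show that the gap size at every local minimum of the sigmoid loss is within $O(t/d+d^{-1/2})$ of its value for $d\ge N$. Whenever that value is bounded away from zero, the requirement $d\ge N$ can be replaced by $d\ge Ct$, and gradient flow reaches an exact reflection from almost every initialization. Third, in this phase we find all global minimizers for $N=2(d-1)$ when the bias is at least $t$.
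\end{abstract}

\section{Introduction}

Contrastive learning (CL) trains two encoders so that two views of one object, such as an image and its caption, receive similar unit vectors $\vu_i,\vv_i\in\sR^d$, while views of different objects receive dissimilar ones. CLIP \citep{radford} does this with a softmax loss. SigLIP \citep{zhai} uses a sum of independent sigmoid losses with a temperature parameter $t$ and a bias $b$. In trained models the two kinds of embeddings occupy separate regions of the sphere, which is called the \emph{modality gap} \citep{liang}.

\citet{lee24} determined the optimal embedding for the sigmoid loss on $N$ pairs when $d\ge N$. It lies in their double-Constant Embedding Model (CCEM), in which the $\vu_i$ form a regular simplex lifted above a hyperplane and the $\vv_i$ form its mirror image. As $t$ and $b$ vary, the optimum moves from perfect alignment, through embeddings with a gap, to two antipodal points. Their experiments show the same transition at $d=N/2$, where the theory does not apply. This raises the question of how much of the CCEM remains when $N\gg d$.

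The simplex cannot remain, and for general $N$ and $d$ there is little hope of naming the spherical code that replaces it. It is not clear that the reflection should remain either. Each pair is free to separate in its own direction, and a common direction takes a whole coordinate away from a code that is already short of dimensions. The problem is also non-convex, so different groups of pairs might settle on different directions. We show that none of this happens once the gap exceeds a threshold that does not involve $N$.

\paragraph{Our Contributions}
Let $\gamma=\frac1{4N}\sum_i\|\vu_i-\vv_i\|^2$ be the size of the gap.
\begin{itemize}
\item We prove that every local minimum with $\gamma\ge C(t+1)/d$ satisfies
\[
\vv_i=(\bm I-2\ve\ve^\top)\vu_i\quad\text{for all }i\in[N]
\]
for one unit vector $\ve$ (Theorem~\ref{thm:main}). There is no error term and there are no exceptional pairs. The result holds for all $N$ and $b$, and for a general class of convex pairwise losses.
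\item We show that the threshold has the right order at both ends of its range, even for global minimizers (Proposition~\ref{prop:sharp}).
\item For the sigmoid loss, we show that the CCEM predicts the gap of every local minimum up to $O(t/d+d^{-1/2})$ (Theorem~\ref{thm:sig}). In the setting $b=t$ of \citet{lee24}, dimension $O(\log N)$ then suffices for an exact reflection at any fixed fraction below their critical temperature (Corollary~\ref{cor:log}).
\item We use the reflection to find the global minimizers for $d=N/2+1$ (Theorem~\ref{thm:cross}).
\end{itemize}

\section{Related Works}

\paragraph{Analysis on Geometry of Embeddings}
The simplex is optimal for the softmax loss when $d\ge N-1$ \citep{lu}. The CCEM is due to \citet{lee24}, and \citet{lee25} give a criterion for misalignment under general pairwise losses, again for $d\ge N$. \citet{alcala} study softmax classifiers with $d+2\le N\le2d$ classes. The closest work for $N\gg d$ is that of \citet{bangachev}. They let $t$ and $b$ be trained, characterize the embeddings whose loss can be driven to zero, and construct examples by lifting spherical codes as in the CCEM. In part of their parameter range they prove that the modalities are linearly separable, apart from about $d$ vectors. Zero-loss embeddings are described by inequalities and need not have any symmetry. We keep $t$ and $b$ fixed and show that the reflection is forced.

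\paragraph{Analysis on the Modality Gap}
\citet{zhang23} observed that the gap is close to a constant vector orthogonal to both modalities. For the softmax loss, \citet{zhang24} explain this by dimensional collapse at initialization. \citet{chowers} obtain a constant gap by assuming a direction along which each modality is already constant, together with doubly stochastic softmax matrices. In our setting the existence of a common direction is the conclusion, and nothing is assumed about the initialization.

\paragraph{Analysis on Non-Convex Landscapes}
Summing the Hessian over well-chosen tangent directions is an established method in synchronization and low-rank semidefinite programming \citep{bandeira,mei,markdahl,mcrae}. Lemma~\ref{lem:rot} adapts it to nonlinear losses. What synchronizes here is the direction of $\vu_i-\vv_i$, while the embeddings themselves repel each other. These directions are weakly coupled when a pair is nearly aligned, and most of our proof is spent excluding such pairs.

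\section{Problem Setup}

\subsection{Backgrounds}

Throughout, $N\ge3$ and $d\ge3$. As in \citet{lee24}, the embeddings $\mU=[\vu_1,\dots,\vu_N]$ and $\mV=[\vv_1,\dots,\vv_N]$ are free unit vectors in $\sR^d$. Let $\mX=\mU^\top\mV$, with entries $x_{ij}=\vu_i^\top\vv_j$. We consider losses
\begin{equation}\label{eq:loss}
\Ls(\mU,\mV)=\sum_{i}\lp(x_{ii})+\sum_{i\ne j}\lneg(x_{ij}),
\end{equation}
where sums over $i\neq j$ run over ordered pairs.

\begin{definition}
Let $t\ge0$. The loss in Eq.~\ref{eq:loss} is \emph{$t$-admissible} if $\lp,\lneg\in C^2[-1,1]$ and
\[
\lp'<0<\lneg',\qquad 0\le\lp''\le t|\lp'|,\qquad 0\le\lneg''\le t\,\lneg'.
\]
For such a loss we write $\eta:=\dfrac{t+1}{d-2}$.
\end{definition}

Up to a factor $1/N$, the \emph{sigmoid loss} is given by
\[
\lp(x)=\log(1+e^{-tx+b}),\qquad \lneg(x)=\log(1+e^{tx-b}).
\]
With $\sigma(s)=1/(1+e^{-s})$ we have $-\lp'(x)=t\sigma(b-tx)$ and $\lneg'(x)=t\sigma(tx-b)$. Since $0<\sigma'\le\sigma$, this loss is $t$-admissible for all $t>0$ and all $b$.

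\begin{definition}
An embedding $(\mU,\mV)$ is \emph{stable} if, on the product of the $2N$ unit spheres, the gradient of $\Ls$ vanishes and the Hessian is positive semidefinite. In particular, every local minimizer is stable.
\end{definition}

We split each pair into its midpoint and half its difference:
\[
\va_i=\frac{\vu_i+\vv_i}2,\qquad \vz_i=\frac{\vu_i-\vv_i}2,\qquad h_i=\|\vz_i\|,\qquad \gamma=\frac1N\sum_ih_i^2 .
\]
Then $\va_i\perp\vz_i$, $x_{ii}=1-2h_i^2$ and $\frac12(x_{ij}+x_{ji})=\va_i^\top\va_j-\vz_i^\top\vz_j$. We call $\gamma\in[0,1]$ the \emph{gap}. The normalized similarity measured by \citet{lee24} is $1-\gamma$.

For unit vectors $\vw_i\in\sR^{d-1}$ and $y\in[0,1]$, the \emph{lift of $\{\vw_i\}$ with gap $y$} is
\[
\vu_i=(\sqrt{1-y}\,\vw_i,\ \sqrt y),\qquad \vv_i=(\sqrt{1-y}\,\vw_i,\ -\sqrt y).
\]
The CCEM consists of the lifts of a regular simplex, with $y=\delta^2/(1+\delta^2)$ in its original parameterization. It requires $d\ge N$. Its negative pairs have similarity $m_0(y)$ and its loss is $NF(y)$, where
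\[
m_0(y)=-y-\frac{1-y}{N-1},\qquad F(y)=\lp(1-2y)+(N-1)\,\lneg(m_0(y)).
\]
For the sigmoid loss, $F$ is strictly convex. We denote its minimizer on $[0,1]$ by $\gamma^\star$, which depends on $N,t,b$ but not on $d$. \citet{lee24} prove that the lifted simplex with gap $\gamma^\star$ is a global minimizer when $d\ge N$. For $b=t$ and $N\ge4$, they show that $\gamma^\star=1$ if $t<\frac12\log\frac{N-2}2$ and that $\gamma^\star=0$ if $t$ exceeds
\[
t_c:=\tfrac{N-1}N\log(N-3).
\]

\subsection{Skeleton of This Paper}

Sec.~\ref{sec:mirror} proves the reflection theorem for all admissible losses. Sec.~\ref{sec:sig} specializes to the sigmoid loss and turns the condition on the gap into a condition on $N,d,t,b$. The longer proofs are in Appendix~\ref{app}. The letter $C$ denotes an absolute constant that may change from line to line, and $C_1,C_2$ are fixed absolute constants. We have not tried to optimize constants.

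\section{Mirror Embedding Model}\label{sec:mirror}

\begin{definition}[Mirror Embedding]
$(\mU,\mV)$ is a \emph{mirror embedding} if there is a unit vector $\ve$ such that
\[
\ve^\top\vu_i>0\quad\text{and}\quad\vv_i=(\bm I-2\ve\ve^\top)\vu_i\qquad\text{for all }i\in[N].
\]
\end{definition}

\subsection{Properties and Examples of Mirror Embeddings}

Since $\va_i\perp\vz_i$, an equivalent condition is that $\vz_i=h_i\ve$ with $h_i>0$ for all $i$. In that case
\[
\vu_i=\va_i+h_i\ve,\qquad \vv_i=\va_i-h_i\ve,\qquad \va_i\perp\ve,\qquad x_{ij}=\va_i^\top\va_j-h_ih_j .
\]
The hyperplane $\ve^\perp$ therefore separates the two modalities, and deleting one coordinate aligns all positive pairs exactly. The matrix $\mX$ is symmetric, so the two directions of retrieval give the same rankings.

\begin{example}
Every lift with $y>0$ is a mirror embedding. This includes the antipodal embedding and every member of the CCEM with a gap. In a general mirror embedding the midpoints $\va_i$ are arbitrary and the heights $h_i$ may differ.
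\end{example}

\subsection{Stable Embeddings with a Gap are Mirror Embeddings}

\begin{theorem}\label{thm:main}
Let $(\mU,\mV)$ be a stable embedding of a $t$-admissible loss. If $\gamma\ge10^4\eta$, then $(\mU,\mV)$ is a mirror embedding, and $|h_i-\sqrt\gamma|\le10\sqrt\eta$ for all $i\in[N]$.
\end{theorem}

The hypothesis concerns only the average gap. If the gap of each pair is known, the constant $10^4$ can be replaced by $1$.

\begin{proposition}\label{prop:sync}
Let $(\mU,\mV)$ be a stable embedding of a $t$-admissible loss. If $h_i^2>\eta$ for all $i$, then $(\mU,\mV)$ is a mirror embedding.
\end{proposition}

For instance, take $t=100$ and $d=768$. Every local minimum of the sigmoid loss whose positive pairs all have similarity below $0.73$ is an exact reflection, whatever the bias and the number of pairs.

We now prepare the proofs. Fix a stable embedding and put
\[
p_i=-\lp'(x_{ii})>0,\qquad P_{ij}=\lneg'(x_{ij})>0\quad(i\ne j),\qquad P_{ii}=0 .
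\]
Let $G_{ij}=\partial\Ls/\partial x_{ij}$, so $G_{ii}=-p_i$ and $G_{ij}=P_{ij}$ for $i\neq j$. Set $\lambda_i=-\sum_jG_{ij}x_{ij}$ and $\mu_j=-\sum_iG_{ij}x_{ij}$. The gradient vanishes exactly when
\begin{equation}\label{eq:stat}
\sum_jP_{ij}\vv_j=p_i\vv_i-\lambda_i\vu_i,\qquad \sum_jP_{ji}\vu_j=p_i\vu_i-\mu_i\vv_i\qquad\text{for all }i.
\end{equation}
For $f,g\in\sR^N$ define the quadratic form
\[
S(f,g)=\sum_i\lambda_if_i^2+\sum_j\mu_jg_j^2+2\sum_{i,j}G_{ij}f_ig_j .
\]
We extend it to vector-valued $f_i,g_j$ by summing over orthonormal coordinates. Differentiating twice along great circles, the Hessian in a tangent direction $(\dot\mU,\dot\mV)$ is
\begin{equation}\label{eq:hess}
S(\dot\mU,\dot\mV)+\sum_{i,j}H_{ij}\dot x_{ij}^2\ \ge0,\qquad \dot x_{ij}=\dot\vu_i^\top\vv_j+\vu_i^\top\dot\vv_j,
\end{equation}
where $H_{ij}=\partial^2\Ls/\partial x_{ij}^2\le t|G_{ij}|$. We also write
\[
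R_i=\sum_j(P_{ij}+P_{ji}),\qquad W_i=p_i+R_i,\qquad k_i=\lambda_i+\mu_i+2p_i,
\]
so that
\begin{equation}\label{eq:odd}
S(f,-f)=\sum_ik_if_i^2-2\sum_{i\ne j}P_{ij}f_if_j .
\end{equation}

The first lemma bounds $S$ from above by using the symmetries of the loss. The second bounds it from below by using stability.

\begin{lemma}\label{lem:sym}
Every embedding $(\mU',\mV')$ satisfies
\[
\Ls(\mU',\mV')\ge\Ls(\mU,\mV)+\tfrac12S(\mU'-\mU,\mV'-\mV).
\]
In particular, $S(\mU'-\mU,\mV'-\mV)\le0$ if $(\mU',\mV')$ is obtained by exchanging two pairs, and $S(\mZ,-\mZ)\le0$ for $\mZ=[\vz_1,\dots,\vz_N]$.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:stat}, $(\mU,\mV)$ lies in the kernel of $S$. Since all vectors have unit length,
\[
S(\mU'-\mU,\mV'-\mV)=S(\mU',\mV')=2\sum_{i,j}G_{ij}(x'_{ij}-x_{ij}).
\]
The inequality follows because $\Ls$ is convex in $\mX$. Exchanging two pairs leaves $\Ls$ unchanged, and so does taking $(\mU',\mV')=(\mV,\mU)$.
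\end{proof}

\begin{lemma}\label{lem:rot}
Let $\vy_i,\vy_j'\in\sR^d$ be arbitrary, and put $f_i=\vy_i^\top\vu_i$ and $g_j=\vv_j^\top\vy_j'$. Then
\begin{equation}\label{eq:rot}
S(f,g)\ge-\eta\sum_{i,j}|G_{ij}|\,\|\vy_i-\vy_j'\|^2 .
\end{equation}
Consequently, all scalar- or vector-valued $f,g$ satisfy
\begin{equation}\label{eq:cert}
S(f,g)\ge-2\eta\sum_iW_i(\|f_i\|^2+\|g_i\|^2).
\end{equation}
If $2N<d$, then $S$ is positive semidefinite.
\end{lemma}

\begin{proof}
For $\vxi\in\sR^d$ consider the tangent direction
\[
\dot\vu_i=f_i\vxi-(\vxi^\top\vu_i)\vy_i,\qquad \dot\vv_j=g_j\vxi-(\vxi^\top\vv_j)\vy_j' .
\]
Summing over $\vxi$ in an orthonormal basis gives
\[
\sum_{\vxi}\|\dot\vu_i\|^2=(d-2)f_i^2+\|\vy_i\|^2,\qquad
\sum_{\vxi}\dot\vu_i^\top\dot\vv_j=(d-2)f_ig_j+x_{ij}\,\vy_i^\top\vy_j',
\]
and likewise for $\|\dot\vv_j\|^2$. By the definition of $\lambda_i$ and $\mu_j$,
\[
\sum_{\vxi}S(\dot\mU,\dot\mV)=(d-2)S(f,g)-\sum_{i,j}G_{ij}x_{ij}\|\vy_i-\vy_j'\|^2 .
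\]
Moreover, $\dot x_{ij}=\vxi^\top(\vv_j\vu_i^\top-\vu_i\vv_j^\top)(\vy_i-\vy_j')$. The matrix in this expression has operator norm $(1-x_{ij}^2)^{1/2}$, so $\sum_{\vxi}\dot x_{ij}^2\le\|\vy_i-\vy_j'\|^2$. Summing Eq.~\ref{eq:hess} over $\vxi$ proves Eq.~\ref{eq:rot}. The choice $\vy_i=f_i\vu_i$, $\vy_j'=g_j\vv_j$ gives Eq.~\ref{eq:cert}.

The last claim is the usual rank-deficiency argument \citep{journee}. Take a unit vector $\vxi$ orthogonal to all $2N$ vectors, and use $\dot\vu_i=f_i\vxi$, $\dot\vv_j=g_j\vxi$ in Eq.~\ref{eq:hess}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sync}]
Apply Eq.~\ref{eq:rot} with $\vy_i=\vy_i'=\vze_i:=\vz_i/h_i$, so that $f=h$ and $g=-h$. By Lemma~\ref{lem:sym} and Eq.~\ref{eq:odd},
\[
-\eta\sum_{i\ne j}P_{ij}\|\vze_i-\vze_j\|^2\le S(h,-h)-S(\mZ,-\mZ)=-\sum_{i\ne j}P_{ij}h_ih_j\|\vze_i-\vze_j\|^2 .
\]
Since $P_{ij}>0$ and $h_ih_j>\eta$, all the $\vze_i$ are equal.
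\end{proof}

\begin{remark}
This proof does not exchange pairs. It therefore applies when the positive terms have arbitrary positive weights and the negative terms have symmetric weights $\omega_{ij}\ge0$ forming a connected graph. In particular, Proposition~\ref{prop:sync} holds for the loss summed over any family of mini-batches that connects the data.
\end{remark}

To pass from the average gap to the individual gaps, we use the following two results.

\begin{lemma}\label{lem:none}
If $2N\ge d$ and $\gamma\ge10^4\eta$, then $h_i^2\ge15\eta$ for all $i$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:none}.\end{proof}

\begin{lemma}\label{lem:height}
Suppose the stable embedding is a mirror embedding. If $2N<d$, then all $h_i$ are equal. If $\min_ih_i^2\ge15\eta$, then $\max_ih_i-\min_ih_i\le10\sqrt\eta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:height}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
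If $2N\ge d$, then Lemma~\ref{lem:none} and Proposition~\ref{prop:sync} show that $(\mU,\mV)$ is a mirror embedding. If $2N<d$, then $S$ is positive semidefinite, and
\[
0\le S(h,-h)\le S(h,-h)-S(\mZ,-\mZ)=-2\sum_{i\ne j}P_{ij}(h_ih_j-\vz_i^\top\vz_j)\le0 .
\]
Hence all nonzero $\vz_i$ have the same direction, and $h$ is in the kernel of the form in Eq.~\ref{eq:odd}. The latter means $k_ih_i=\sum_j(P_{ij}+P_{ji})h_j$. As $h\ne0$, no $h_i$ vanishes, and we again have a mirror embedding. In both cases Lemma~\ref{lem:height} bounds the heights, since $\min_ih_i\le\sqrt\gamma\le\max_ih_i$.
\end{proof}

\subsection{The Threshold is Necessary}

Mirror symmetry is not a formal consequence of the symmetry between the modalities. It can fail at global minimizers whose gap is a constant multiple of $\eta$.

\begin{proposition}\label{prop:sharp}
In each of the following cases, no global minimizer is a mirror embedding.
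\begin{enumerate}
\item[(a)] The sigmoid loss with $b=t\ge200d$ and $N=\lceil e^{t/4}\rceil$. Here every global minimizer has $\gamma\ge1/32$.
\item[(b)] An explicit $52$-admissible loss with $d\ge9$ and $N=2d$. Here every global minimizer has $\gamma\ge1/(104d)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

By (a), the dimension in Theorem~\ref{thm:main} must grow linearly in $t$ when the gap is constant. By (b), the order $1/d$ of the threshold cannot be improved when $t$ is constant.

\section{Embedding Learned by Sigmoid Loss in Low Dimension}\label{sec:sig}

\subsection{Local Minimizers}

The next theorem describes all stable embeddings in terms of the dimension-free quantity $\gamma^\star$.

\begin{theorem}[Stable Embeddings for the Sigmoid Loss]\label{thm:sig}
Consider the sigmoid loss with $t\ge1$ and $b\ge0$, and let $\varepsilon=t/d+d^{-1/2}$. Every stable embedding satisfies
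\[
|\gamma-\gamma^\star|\le C\varepsilon .
\]
If $d\gamma^\star\ge C_1t$, then every stable embedding is a mirror embedding, with
\[
\max_i|h_i-\sqrt\gamma|\le10\sqrt\eta\qquad\text{and}\qquad\frac1{N(N-1)}\sum_{i\ne j}|x_{ij}-m_0(\gamma^\star)|\le C\varepsilon .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sig}.\end{proof}

Thus, uniformly in $N$, the double-constant property of the CCEM holds approximately and its reflection symmetry holds exactly.

\begin{corollary}\label{cor:log}
Consider the sigmoid loss with $t\ge1$, $b\ge0$ and $d\gamma^\star\ge C_1t$. From almost every initialization, gradient flow on the product of spheres converges to a mirror embedding satisfying the bounds of Theorem~\ref{thm:sig}. When $b=t$ and $N\ge4$, the hypothesis holds whenever
\[
1\le t\le t_c-C_2\frac{(\log N)^2}d .
\]
\end{corollary}

\begin{proof}
For a real-analytic function on a compact analytic Riemannian manifold, every gradient trajectory converges to a critical point \citep{loj}. The initial points whose limit has a negative Hessian eigenvalue form a null set (\citealp{lee19}, applied to the time-one map). So the limit is almost surely stable, and Theorem~\ref{thm:sig} applies.

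For $b=t\le t_c$, Eq.~\ref{eq:gstar} in the appendix gives $\gamma^\star\ge\min\{1,(t_c-t)/(6t)\}$. Take $C_2=6C_1$. Since $t\le t_c\le\log N$, the assumed range of $t$ implies both $d\ge C_2\log N\ge C_1t$ and $d(t_c-t)/(6t)\ge C_1t$.
\end{proof}

For example, if $b=t$ and $1\le t\le(1-c)t_c$, then $d\ge Cc^{-1}\log N$ suffices.

\begin{remark}
The gap in Theorem~\ref{thm:sig} is caused by holding the bias fixed. If $2N\ge d$ and a stable embedding also satisfies $\partial\Ls/\partial b=0$, then $\gamma\le30\eta$; see the end of Appendix~\ref{app:avg}.
\end{remark}

\subsection{Global Minimizers for $d=N/2+1$}

The reflection confines the midpoints to a hyperplane. This makes the polynomial method for spherical codes \citep{cohn} sharp in one dimension lower, and gives an exact solution next to the regime $d=N/2$ that \citet{lee24} explored numerically.

\begin{theorem}\label{thm:cross}
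Consider the sigmoid loss with $b\ge t\ge1$, $N=2(d-1)$ and $d\gamma^\star\ge C_1t$. Up to an orthogonal map and a relabeling of the pairs, the global minimizer is unique. It is the lift of the regular cross-polytope in $\sR^{d-1}$ whose gap minimizes
\[
F_\diamond(y)=\lp(1-2y)+(N-2)\,\lneg(-y)+\lneg(-1),\qquad y\in[0,1].
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:cross}.\end{proof}

\section{Conclusion}

We studied which part of the optimal geometry for the sigmoid loss persists when there are many more pairs than dimensions. The simplex is lost, but at every local minimum with a gap above order $(t+1)/d$, one modality is exactly the reflection of the other. The size of the gap is approximately the one predicted by the CCEM, and the dimension needed is governed by the temperature parameter rather than by the number of pairs.

Our results concern free embeddings. They do not assert that local minima are global, and they identify the code formed by the midpoints only in special cases. The optimal order of the threshold for $1\ll t\ll d$ remains open.

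\begin{thebibliography}{99}\small
\bibitem[Alcala et~al.(2026)]{alcala} J.~Alcala, R.~Andreeva, V.~A. Kobzar, D.~G. Mixon, S.~Na, S.~Sule, and Y.~Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
\bibitem[Bandeira et~al.(2016)]{bandeira} A.~S. Bandeira, N.~Boumal, and V.~Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. \emph{COLT}, 2016.
\bibitem[Bangachev et~al.(2025)]{bangachev} K.~Bangachev, G.~Bresler, I.~Noman, and Y.~Polyanskiy. Global minimizers of sigmoid contrastive loss. \emph{NeurIPS}, 2025. arXiv:2509.18552.
\bibitem[Chowers et~al.(2026)]{chowers} R.~Chowers, O.~Naparstek, U.~Barzelay, and Y.~Weiss. Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080, 2026.
\bibitem[Cohn and Kumar(2007)]{cohn} H.~Cohn and A.~Kumar. Universally optimal distribution of points on spheres. \emph{J. Amer. Math. Soc.}, 20, 2007.
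\bibitem[Journ\'ee et~al.(2010)]{journee} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 20, 2010.
\bibitem[Lee et~al.(2024)]{lee24} C.~Lee, J.~Chang, and J.~Sohn. Analysis of using sigmoid loss for contrastive learning. \emph{AISTATS}, 2024. arXiv:2402.12613.
\bibitem[Lee et~al.(2025)]{lee25} C.~Lee, S.~Lim, K.~Lee, and J.~Sohn. On the similarities of embeddings in contrastive learning. \emph{ICML}, 2025. arXiv:2506.09781.
\bibitem[Lee et~al.(2019)]{lee19} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
\bibitem[Liang et~al.(2022)]{liang} W.~Liang, Y.~Zhang, Y.~Kwon, S.~Yeung, and J.~Zou. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. \emph{NeurIPS}, 2022.
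\bibitem[{\L}ojasiewicz(1984)]{loj} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria}, Bologna, 1984.
\bibitem[Lu and Steinerberger(2022)]{lu} J.~Lu and S.~Steinerberger. Neural collapse under cross-entropy loss. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.
\bibitem[Markdahl et~al.(2018)]{markdahl} J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves. Almost global consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control}, 63, 2018.
\bibitem[McRae and Boumal(2024)]{mcrae} A.~D. McRae and N.~Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.}, 34, 2024. arXiv:2307.02941.
\bibitem[Mei et~al.(2017)]{mei} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}, 2017.
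\bibitem[Radford et~al.(2021)]{radford} A.~Radford et~al. Learning transferable visual models from natural language supervision. \emph{ICML}, 2021.
\bibitem[Zhai et~al.(2023)]{zhai} X.~Zhai, B.~Mustafa, A.~Kolesnikov, and L.~Beyer. Sigmoid loss for language image pre-training. \emph{ICCV}, 2023.
\bibitem[Zhang et~al.(2023)]{zhang23} Y.~Zhang et~al. Diagnosing and rectifying vision models using language. \emph{ICLR}, 2023.
\bibitem[Zhang et~al.(2024)]{zhang24} Y.~Zhang, E.~Sui, and S.~Yeung-Levy. Connect, collapse, corrupt: Learning cross-modal tasks with uni-modal data. \emph{ICLR}, 2024. arXiv:2401.08567.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Averaged Optimality Conditions}\label{app:avg}

A bar denotes the average over $i\in[N]$. For any embedding, let
\[
m=\frac1{N(N-1)}\sum_{i\ne j}x_{ij},\qquad \nu=\|\bar\va\|^2+\frac1N\sum_i\|\vz_i-\bar\vz\|^2 .
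\]
The mean of all entries of $\mX$ is $\|\bar\va\|^2-\|\bar\vz\|^2=\nu-\gamma$. Hence
\begin{equation}\label{eq:mean}
\frac1{N^2}\sum_{i,j}x_{ij}=\nu-\gamma,\qquad |\nu-\gamma-m|\le\frac2N,\qquad m=m_0(\gamma)+\frac N{N-1}\nu .
\end{equation}
The resulting inequality $m\ge m_0(\gamma)$ is the content of Lemma~1 of \citet{lee24}.

Now fix a stable embedding of a $t$-admissible loss. Note that $\bar\lambda=\bar\mu$, and define
\[
K=\bar\lambda+\bar p,\qquad r=\frac1N\sum_{i\ne j}P_{ij},\qquad
\tilde\gamma=\frac{\sum_ip_ih_i^2}{\sum_ip_i},\qquad \tilde m=\frac{\sum_{i\ne j}P_{ij}x_{ij}}{\sum_{i\ne j}P_{ij}} .
\]
By convexity, $p_i$ is a nondecreasing function of $h_i$, and $P_{ij}$ is a nondecreasing function of $x_{ij}$. Chebyshev's sum inequality gives $\tilde\gamma\ge\gamma$ and $\tilde m\ge m$.

\begin{lemma}\label{lem:avg}
Suppose $2N\ge d$ and $\eta\le1/30$. Then $1/N\le2\eta$, $0<\bar W\le3K$, and
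\begin{equation}\label{eq:upper}
r\le(1+6\eta)K,\qquad 2\bar p\le(1+6\eta)K .
\end{equation}
Each of the five numbers
\begin{equation}\label{eq:five}
(K-2\bar p)(1-\gamma),\qquad (K-r)\gamma,\qquad 2\bar p(\tilde\gamma-\gamma),\qquad r(\tilde m-m),\qquad r\nu
\end{equation}
is at most $12\eta K$. If also $\gamma\ge24\eta$, then
\begin{equation}\label{eq:gap}
r\ge\Big(1-\frac{12\eta}\gamma\Big)K\ge\frac K2,\qquad \nu\le24\eta,\qquad \tilde m-m\le24\eta,\qquad \tilde m\le-\gamma+52\eta .
\end{equation}
\end{lemma}

\begin{proof}
We have $1/N\le2/d\le2\eta$. Eq.~\ref{eq:cert} with $f=\bm1$ and $g=-\bm1$ gives $r\le K+2\eta\bar W$. With $f=g$ the indicator of $i$, it gives
\begin{equation}\label{eq:single}
k_i-4p_i\ge-4\eta W_i ,
\end{equation}
whose average is $2\bar p\le K+2\eta\bar W$. Thus $\bar W=\bar p+2r\le\frac52K+5\eta\bar W$. This yields $\bar W\le3K$ and then Eq.~\ref{eq:upper}.

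By the definition of $\lambda_i$, we have $K=2\bar p(1-\tilde\gamma)-r\tilde m$. Substituting this, the five numbers in Eq.~\ref{eq:five} add up to
\[
r(\nu-\gamma-m)\le4\eta r\le6\eta K .
\]
The first is at least $-6\eta K(1-\gamma)$, the second is at least $-6\eta K\gamma$, and the other three are nonnegative. So each is at most $12\eta K$. Eq.~\ref{eq:gap} follows from these bounds and Eq.~\ref{eq:mean}.
\end{proof}

For the sigmoid loss, $\partial\Ls/\partial b=0$ means $r=\bar p$. Under the hypotheses of Lemma~\ref{lem:avg} this gives $r\le0.6K$, so the bound on $(K-r)\gamma$ yields $\gamma\le30\eta$. If $\eta>1/30$, that inequality is trivial.

\subsection{Proof of Lemma~\ref{lem:none}}\label{app:none}

Since $\gamma\le1$, we have $\eta\le10^{-4}$, and all of Lemma~\ref{lem:avg} applies. Put $\tau=\sqrt{15\eta}$. Then $\tau\le0.04$, $\sqrt\nu\le0.05$ and $N\ge5000$. Suppose that $B=\{i:h_i<\tau\}$ is nonempty. We first find a pair in $B$ that feels little repulsion, and then obtain a contradiction by exchanging it with the other pairs.

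\paragraph{Step 1: some $i\in B$ has $W_i\le10p_i$.}
Let $f_i=\max(h_i,\tau)$, $\vze_i=\vz_i/f_i$ and $\theta_i=1-\|\vze_i\|^2\in[0,1]$. Then $\theta_i>0$ exactly when $i\in B$. Define
\[
\vy_i=\vze_i+\tau\theta_i\vu_i,\qquad \vy_i'=\vze_i-\tau\theta_i\vv_i .
\]
Since $\vz_i^\top\vu_i=h_i^2=-\vz_i^\top\vv_i$, we have $\vy_i^\top\vu_i=f_i$ and $\vv_i^\top\vy_i'=-f_i$. Put
\[
E_{ij}=1-\vze_i^\top\vze_j=\tfrac12\big(\|\vze_i-\vze_j\|^2+\theta_i+\theta_j\big).
\]
By the Cauchy--Schwarz inequality, for all $i,j$,
\[
\|\vy_i-\vy_j'\|^2\le(1+2\tau^2)\big(\|\vze_i-\vze_j\|^2+\theta_i^2+\theta_j^2\big)\le3E_{ij}.
\]
Eq.~\ref{eq:rot}, Lemma~\ref{lem:sym} and Eq.~\ref{eq:odd} now give
\[
-3\eta\Big(\sum_ip_i\theta_i+\sum_{i\ne j}P_{ij}E_{ij}\Big)\le S(f,-f)-S(\mZ,-\mZ)
=\tau^2\sum_ik_i\theta_i-2\sum_{i\ne j}P_{ij}f_if_jE_{ij}.
\]
Use $f_if_j\ge\tau^2$, divide by $\tau^2=15\eta$, and use $E_{ij}\ge\frac12(\theta_i+\theta_j)$. We obtain
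\[
0.9\sum_iR_i\theta_i\le1.8\sum_{i\ne j}P_{ij}E_{ij}\le\sum_i(k_i+0.2p_i)\theta_i .
\]
Hence some $i\in B$ satisfies $0.9R_i\le k_i+0.2p_i$. Fix this $i$ for the rest of the proof.

The mean of the $2(N-1)$ numbers $x_{ij},x_{ji}$ with $j\ne i$ is
\[
\frac1{N-1}\sum_{j\ne i}(\va_i^\top\va_j-\vz_i^\top\vz_j)\ge-\frac{N\sqrt\nu+1}{N-1}-\tau\ge-0.1 .
\]
By Chebyshev's sum inequality,
\[
k_i=2p_i(1+x_{ii})-\sum_{j}(P_{ij}x_{ij}+P_{ji}x_{ji})\le4p_i+0.1R_i .
\]
Thus $0.8R_i\le4.2p_i$, and so $W_i\le10p_i$.

\paragraph{Step 2: $W_i\le20K$.}
We have $\|\bar\vz\|^2\ge\gamma-\nu\ge0.99\gamma$ and $\tau\le0.04\sqrt\gamma$. Every $j\in B$ therefore has $\|\vz_j-\bar\vz\|^2\ge\gamma/4$, and $|B|/N\le4\nu/\gamma\le1/2$. Every $j\notin B$ has $p_j\ge p_i$. Hence $p_i\le2\bar p\le2K$.

\paragraph{Step 3: exchanging pairs.}
For $j\in[N]$ let
\[
q_j(\val,\vbe)=\lambda_j\|\val\|^2+\mu_j\|\vbe\|^2-2p_j\val^\top\vbe .
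\]
By Eq.~\ref{eq:cert}, the form $q_j^+=q_j+2\eta W_j(\|\val\|^2+\|\vbe\|^2)$ is positive semidefinite. Put $\val_j=\vu_j-\vu_i$ and $\vbe_j=\vv_j-\vv_i$, both of norm at most $2$. Lemma~\ref{lem:sym}, for the exchange of pairs $i$ and $j$, reads
\[
q_i(\val_j,\vbe_j)+q_j(\val_j,\vbe_j)-2(P_{ij}+P_{ji})\val_j^\top\vbe_j\le0 .
\]
Since $q_i(\val_j,\vbe_j)\ge-16\eta W_i$, averaging over $j$ gives
\begin{equation}\label{eq:Q}
Q:=\frac1N\sum_jq_j(\val_j,\vbe_j)\le16\eta W_i+\frac{8R_i}N\le32\eta W_i\le640\eta K .
\end{equation}
We contradict this bound in two cases.

\paragraph{[ $\gamma\le7/8$ case ]}
By Lemma~\ref{lem:avg}, $K-2\bar p\le96\eta K$, so $\bar p\ge K/4$. Let $D_j=k_j-4p_j+4\eta W_j$, which is nonnegative by Eq.~\ref{eq:single}. Then $\bar D=2(K-2\bar p)+4\eta\bar W\le204\eta K$, and
\[
q_j^+(\val,\val)=D_j\|\val\|^2,\qquad q_j^+(\val,-\val)=(D_j+4p_j)\|\val\|^2 .
\]
Write $(\val_j,\vbe_j)=A+A'$, where $A=(\va_j-\va_i,\va_j-\va_i)$ and $A'=(\vz_j-\vz_i,\vz_i-\vz_j)$. Since $q_j^+$ is positive semidefinite,
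\[
q_j^+(A+A')\ge\tfrac12q_j^+(A')-q_j^+(A)\ge2p_j\|\vz_j-\vz_i\|^2-4D_j\ge p_j(h_j^2-2\tau^2)-4D_j .
\]
Averaging and using $\tilde\gamma\ge\gamma\ge10^4\eta$, we get
\[
Q\ge\bar p(\gamma-30\eta)-4\bar D-16\eta\bar W\ge(2492-816-48)\eta K .
\]
This contradicts Eq.~\ref{eq:Q}.

\paragraph{[ $\gamma>7/8$ case ]}
Expanding $q_j$ gives
\[
\tfrac12q_j(\val_j,\vbe_j)=\lambda_j+\mu_j-p_j(x_{jj}+x_{ii})+\vu_i^\top(p_j\vv_j-\lambda_j\vu_j)+\vv_i^\top(p_j\vu_j-\mu_j\vv_j).
\]
Average over $j$, and use Eq.~\ref{eq:stat}, $x_{ii}\le1$ and $\tilde\gamma\ge\gamma$:
\[
\frac Q2\ge2(K-2\bar p)+2\bar p\gamma+\frac1N\sum_{j\neq k}P_{jk}(\vu_i^\top\vv_k+\vv_i^\top\vu_j).
\]
The first two terms add up to $K\gamma+(2-\gamma)(K-2\bar p)\ge K(\gamma-12\eta)$. For the last term,
\[
\vu_i^\top\vv_k+\vv_i^\top\vu_j=\va_i^\top(\vu_j+\vv_k)+\vz_i^\top(\vv_k-\vu_j)\ge-\sqrt{2+2x_{jk}}-2\tau .
\]
By Jensen's inequality, Eq.~\ref{eq:upper} and Eq.~\ref{eq:gap},
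\[
\frac Q2\ge K\Big(\frac78-12\eta\Big)-(1+6\eta)K\Big(\sqrt{\tfrac14+104\eta}+2\tau\Big)\ge\frac K4 .
\]
This also contradicts Eq.~\ref{eq:Q}. Therefore $B$ is empty.\qed

\subsection{Proof of Lemma~\ref{lem:height}}\label{app:height}

Since $\mX$ is symmetric, $P_{ij}=P_{ji}$ and $\lambda_i=\mu_i$. The component of Eq.~\ref{eq:stat} along $\ve$ is $k_ih_i=2\sum_jP_{ij}h_j$. Hence $k_i>0$ and $R_i\le\rho k_i$, where $\rho=\max_jh_j/\min_jh_j$.

Fix $i\ne j$, and let $f$ equal $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. Exchange pairs $i$ and $j$, and split the displacement into its components in $\ve^\perp$ and along $\ve$. Lemma~\ref{lem:sym} gives
\[
\|\va_i-\va_j\|^2S(f,f)+(h_i-h_j)^2S(f,-f)\le0,\qquad\text{where}\quad S(f,-f)=k_i+k_j+4P_{ij}.
\]
If $2N<d$, then $S(f,f)\ge0$, so $h_i=h_j$.

Suppose now that $\min_jh_j^2\ge15\eta$, so that $\eta\le1/15$. Eq.~\ref{eq:single} gives $W_i\le k_i/4+\eta W_i+\rho k_i$, and hence $W_i\le\frac32\rho k_i$. By Eq.~\ref{eq:cert}, $S(f,f)\ge-6\eta\rho(k_i+k_j)$. Therefore
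\[
(h_i-h_j)^2\le24\eta\rho\qquad\text{for all }i,j.
\]
For the largest and smallest heights this gives $15(\rho-1)^2\le24\rho$, so $\rho\le4$. Thus $(h_i-h_j)^2\le96\eta$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Part (a).}
Take all $\vu_i$ equal and all $\vv_i$ equal, with inner product $3/4$. This shows that a global minimizer has $\Ls\le N(t/4+2)$. Fix a global minimizer.

Suppose $\gamma<1/32$. Then at least $N/2$ indices have $x_{ii}\ge7/8$. By the standard volume bound for a $\frac1{32}$-net, the sphere can be partitioned into $M\le65^d\le e^{t/40}$ cells of diameter at most $1/16$. Among those indices, at least $N^2/(4M)-N\ge N^2/(8M)$ ordered pairs $i\ne j$ have $\vv_i$ and $\vv_j$ in the same cell. Each such pair has $x_{ij}\ge13/16$, and so $\lneg(x_{ij})\ge\frac12e^{-3t/16}$. Thus $\Ls/N\ge e^{3t/80}/16$. This exceeds $t/4+2$ because $t\ge600$, a contradiction. Hence $\gamma\ge1/32$.

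Let $\mathcal E_i=\lp(x_{ii})+\sum_{j\ne i}(\lneg(x_{ij})+\lneg(x_{ji}))$ be the part of the loss that involves pair $i$. Replacing pair $i$ by a copy of pair $j$ cannot lower the loss, so $\mathcal E_i\le\mathcal E_j+2\log2$. It follows that
\[
2th_i^2\le\mathcal E_i\le2\Ls/N+2\le t/2+6,
\]
and so $h_i\le0.6$ for all $i$. If the minimizer were a mirror embedding, we would have $|\ve^\top\vu_j|=|\ve^\top\vv_j|\le0.6$ for all $j$. Replacing any pair $i$ by $(\ve,\ve)$ would then change $\mathcal E_i$ to at most $\log2+2Ne^{-0.4t}<1$. But some $i$ has $\mathcal E_i\ge2t\gamma>1$, which contradicts minimality.

\paragraph{Part (b).}
Let
\[
\lneg(x)=\frac{x+x^2/4}N,\qquad \lp(x)=\lneg(x)+\psi\Big(\frac{1-x}2\Big),\qquad \psi(y)=\Big(1-\frac3d\Big)y+25y^2 .
\]
Then $0<\lneg''\le\lneg'$, $\lp'\le-1/4$ and $0<\lp''\le13$, so the loss is $52$-admissible. By Eq.~\ref{eq:mean},
\[
\frac\Ls N=\frac1N\sum_i\psi(h_i^2)+\nu-\gamma+\frac{\|\mX\|_F^2}{4N^2}.
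\]
Suppose the $\va_i$ lie in a subspace of dimension $n$. The symmetric part of $\mX$ then has at most $n$ positive eigenvalues, and its trace is $N(1-2\gamma)$. Hence $\|\mX\|_F^2\ge N^2(1-4\gamma)/n$ and
\begin{equation}\label{eq:quad}
\frac\Ls N\ge\frac{1-4\gamma}{4n}-\frac{3\gamma}d+25\gamma^2 .
\end{equation}
For a mirror embedding we may take $n=d-1$, which gives
\[
\frac\Ls N\ge\frac1{4(d-1)}-\frac{5\gamma}d+25\gamma^2\ge\frac1{4(d-1)}-\frac1{4d^2}\ge\frac1{4d}.
\]

For comparison, let $\vw_i$ run over the $2d$ signed coordinate vectors. Let $\vze_i$ be the normalized projection of $(1,\dots,1)$ onto $\vw_i^\perp$, and take $\va_i=\sqrt{1-y}\,\vw_i$ and $\vz_i=\sqrt y\,\vze_i$. Then $\bar\va=\bm 0$ and $\|\bar\vze\|^2=1-1/d$, so $\nu=y/d$. Opposite vectors $\pm\vw_i$ share the same $\vze_i$, so
\[
\tfrac1N\mU\mU^\top=\tfrac1N\mV\mV^\top=\tfrac{1-y}d\bm I+y\bm\Gamma,
\]
where $\bm\Gamma$ is positive semidefinite with trace one. Hence $\|\mX\|_F^2/N^2\le1/d+y^2$, and
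\[
\frac\Ls N\le\frac1{4d}-\frac{2y}d+26y^2=\frac1{4d}-\frac1{26d^2}\qquad\text{for }y=\frac1{26d}.
\]
So no global minimizer is a mirror embedding. Comparing this value with Eq.~\ref{eq:quad} for $n=d$ shows that every global minimizer has $4\gamma/d\ge1/(26d^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:sig}}\label{app:sig}

We first compare an average of sigmoids with the sigmoid of the average.

\begin{lemma}\label{lem:sigma}
Let finitely many real numbers $s_k$ have mean $\bar s$. Let $\bar\sigma$ be the mean of the $\sigma(s_k)$, and let $\Delta=\sum_k\sigma(s_k)s_k/\sum_k\sigma(s_k)-\bar s\ge0$. Then
\[
\bar\sigma e^{-\Delta}\le\sigma(\bar s)\le\bar\sigma(1+\Delta).
\]
\end{lemma}

\begin{proof}
By convexity of $s\log s$, the number $\log\bar\sigma$ is at most the mean of $\log\sigma(s_k)$ with weights $\sigma(s_k)$. Since $\log\sigma$ is concave and $1$-Lipschitz, that mean is at most $\log\sigma(\bar s)+\Delta$. For the upper bound, $|\sigma''|\le\sigma'$ gives $|\sigma'(s')-\sigma'(\bar s)|\le|\sigma(s)-\sigma(\bar s)|$ for $s'$ between $\bar s$ and $s$. Integrating,
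\[
\sigma(s)-\sigma(\bar s)-\sigma'(\bar s)(s-\bar s)\ge-(\sigma(s)-\sigma(\bar s))(s-\bar s).
\]
Averaging over $s=s_k$ gives $\bar\sigma-\sigma(\bar s)\ge-\bar\sigma\Delta$.
\end{proof}

\paragraph{The equation for $\gamma^\star$.}
Let $p(y)=-\lp'(1-2y)$ and $P(y)=\lneg'(m_0(y))$, so that $F'=2p-(N-2)P$. Put
\[
\Theta(y)=\log\frac{(N-2)P(y)}{2p(y)} .
\]
Then $\Theta(\gamma^\star)\ge0$ if $\gamma^\star>0$, and $\Theta(\gamma^\star)\le0$ if $\gamma^\star<1$. We have $(\log\sigma)'=1-\sigma$, and $\sigma(tm_0(y)-b)\le1/2$ because $b\ge0$. Since $-1\le m_0'\le-1/2$,
\begin{equation}\label{eq:slope}
-3t\le\Theta'\le-t/4 .
\end{equation}
When $b=t$ and $N\ge4$, the value $\Theta(0)=\log\frac{N-2}{1+\exp(tN/(N-1))}$ vanishes at $t=t_c$, and its derivative in $t$ is at most $-1/2$. For $t\le t_c$ this gives the bound used in Corollary~\ref{cor:log}:
\begin{equation}\label{eq:gstar}
\gamma^\star\ge\min\Big\{1,\frac{t_c-t}{6t}\Big\}.
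\end{equation}

Note that $\eta\le6t/d$, so $\eta+\sqrt{\eta/t}\le6\varepsilon$. The condition $d\gamma^\star\ge C_1t$ implies $\gamma^\star\ge C_1\eta/6$.

\paragraph{[ $2N<d$ case ]}
By Lemmas~\ref{lem:sym} and~\ref{lem:rot}, a stable embedding is a global minimizer. Jensen's inequality and Eq.~\ref{eq:mean} give $\Ls\ge NF(\gamma)\ge NF(\gamma^\star)$, and the CCEM attains the last value. By strict convexity, $\gamma=\gamma^\star$ and $x_{ij}=m_0(\gamma^\star)$ for all $i\ne j$. The remaining claims follow from Theorem~\ref{thm:main}.

\paragraph{[ $2N\ge d$ case ]}
We may assume $\eta\le1/30$. Otherwise the first claim is trivial for large $C$, and the second is vacuous for large $C_1$.

Apply Lemma~\ref{lem:sigma} to the numbers $b-tx_{ii}$, for which $\Delta=2t(\tilde\gamma-\gamma)$, and to the numbers $tx_{ij}-b$ with $i\ne j$, for which $\Delta=t(\tilde m-m)$. Together with Lemma~\ref{lem:avg}, $m_0(\gamma)\le m$ and $t\ge1$, the upper bounds give
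\[
2p(\gamma)\le2\bar p\,\big(1+2t(\tilde\gamma-\gamma)\big)\le Ke^{30t\eta},\qquad
(N-2)P(\gamma)\le r\big(1+t(\tilde m-m)\big)\le Ke^{18t\eta}.
\]
For the lower bounds we use $1-s\ge e^{-2s}$ on $[0,\frac12]$. If $1-\gamma\ge24\eta$, then Lemma~\ref{lem:avg} gives $2\bar p\ge(1-\frac{12\eta}{1-\gamma})K\ge K/2$ and $\tilde\gamma-\gamma\le24\eta$. Hence
\[
2p(\gamma)\ge2\bar p\,e^{-2t(\tilde\gamma-\gamma)}\ge K\exp\Big(-\frac{24\eta}{1-\gamma}-48t\eta\Big).
\]
If $\gamma\ge24\eta$, then Eq.~\ref{eq:gap} and $\frac1{N-1}\le4\eta$ give $0\le\tilde m-m_0(\gamma)\le56\eta$. Since $\log\lneg'$ is $t$-Lipschitz,
\[
(N-2)P(\gamma)\ge\frac{N-2}{N-1}\,r\,e^{-t(\tilde m-m_0(\gamma))}\ge K\exp\Big(-\frac{24\eta}\gamma-64t\eta\Big).
\]
The factor $K$ cancels in $\Theta(\gamma)$. By Eq.~\ref{eq:slope} and the sign of $\Theta(\gamma^\star)$,
\begin{align}
\gamma^\star-\gamma&\le C\eta+\frac{96\eta}{t(1-\gamma)}&&\text{if }\gamma<\gamma^\star\text{ and }1-\gamma\ge24\eta,\label{eq:low}\\
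\gamma-\gamma^\star&\le C\eta+\frac{96\eta}{t\gamma}&&\text{if }\gamma>\gamma^\star\text{ and }\gamma\ge24\eta.\notag
\end{align}
In all other cases $|\gamma-\gamma^\star|\le24\eta$. In the two displayed cases, $1-\gamma$ and $\gamma$ respectively are at least $|\gamma-\gamma^\star|$. Solving the resulting quadratic inequality gives $|\gamma-\gamma^\star|\le C(\eta+\sqrt{\eta/t})\le C\varepsilon$.

Now suppose $d\gamma^\star\ge C_1t$. Either $\gamma\ge\min\{\gamma^\star,\frac12\}$, or Eq.~\ref{eq:low} gives $\gamma\ge\gamma^\star-C\eta$. For $C_1$ large enough, both imply $\gamma\ge\gamma^\star/2\ge10^4\eta$. Theorem~\ref{thm:main} then gives the mirror property and the bound on the heights.

It remains to treat the negative pairs. Write $\langle\cdot\rangle$ for the mean over $i\ne j$. By the definition of $\tilde m$ and Eq.~\ref{eq:gap},
\[
\big\langle(\lneg'(x_{ij})-\lneg'(\tilde m))(x_{ij}-\tilde m)\big\rangle=\lneg'(\tilde m)(\tilde m-m)\le24\eta\,\lneg'(\tilde m),
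\]
and every term on the left is nonnegative. Also $\tilde m\le0$, and $(\log\lneg')'\ge t/2$ on $[-1,0]$. With $s_{ij}=\max\{\tilde m-x_{ij},0\}$ we obtain $\langle s_{ij}(1-e^{-ts_{ij}/2})\rangle\le24\eta$. Split according to whether $s_{ij}$ exceeds $s_0=\sqrt{\eta/t}$, and use $1-e^{-s}\ge s/(1+s)$:
\[
\langle s_{ij}\rangle\le s_0+24\eta\Big(1+\frac2{ts_0}\Big)\le C\varepsilon .
\]
Since $m\le\tilde m$, we have $\langle|x_{ij}-\tilde m|\rangle\le2\langle s_{ij}\rangle$. Finally, $|\tilde m-m_0(\gamma^\star)|\le56\eta+|\gamma-\gamma^\star|\le C\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:cross}}\label{app:cross}

Let $n=d-1$, so that $N=2n$ and $t<n$. The lifted cross-polytope with gap $y$ has loss $NF_\diamond(y)$, and $F_\diamond$ is strictly convex. By Theorem~\ref{thm:sig}, every global minimizer is a mirror embedding. It therefore suffices to show that a mirror embedding with gap $\gamma$ has $\Ls\ge NF_\diamond(\gamma)$, with equality only for a lifted cross-polytope. This is clear for $\gamma=1$, so assume $c:=1-\gamma>0$.

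Since $b\ge t$, we have $\lneg'''>0$ on $(-1,1)$. Let
\[
\pi(x)=\pi_0+\pi_1(x+\gamma)+\pi_2(x+\gamma)^2
\]
agree with $\lneg$ at $-1$ and be tangent to it at $-\gamma$. By the remainder formula for Hermite interpolation, $\phi=\lneg-\pi$ is nonnegative on $[-1,1]$ and vanishes only at $-1$ and $-\gamma$. By Taylor's theorem, $0<2\pi_2\le\lneg''(-\gamma)\le t\pi_1$. In particular, $\phi$ is convex and nondecreasing on $[-\gamma,1]$.

Let $x_0=1-2\gamma\ge-\gamma$, which is the mean of the $x_{ii}$. The tangent to $\phi$ at $x_0$ lies below $\phi$ on $[-\gamma,1]$. It has nonnegative slope and is nonpositive at $-\gamma$, so it also lies below $\phi$ on $[-1,-\gamma]$. Hence $\sum_i\phi(x_{ii})\ge N\phi(x_0)$. Using $\lp(x)=\lneg(x)-tx+b$, we get
\begin{equation}\label{eq:lp1}
\Ls\ge\sum_{i,j}\pi(x_{ij})+N\big(\phi(x_0)-tx_0+b\big),
\end{equation}
and equality requires $x_{ij}\in\{-1,-\gamma\}$ for all $i\ne j$.

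Let $\mY=\mX+\gamma\bm1\bm1^\top$ and $\bm\Pi=\bm I-\bm1\bm1^\top/N$. By Eq.~\ref{eq:mean}, $\bm1^\top\mY\bm1=N^2\nu$, so $\bm\Pi\mY\bm\Pi$ has trace $N(c-\nu)$. The $\va_i$ lie in $\ve^\perp$, so the symmetric matrix $\bm\Pi\mY\bm\Pi=\bm\Pi\mX\bm\Pi$ has at most $n$ positive eigenvalues. Thus
\[
\|\mY\|_F^2\ge\|\bm\Pi\mY\bm\Pi\|_F^2\ge\frac{N^2}n\max\{c-\nu,0\}^2\ge\frac{N^2}n(c^2-2c\nu),
\]
and therefore
\begin{equation}\label{eq:lp2}
\frac1{N^2}\sum_{i,j}\pi(x_{ij})\ge\pi_0+\frac{\pi_2c^2}n+\nu\Big(\pi_1-\frac{2\pi_2c}n\Big)\ge\pi_0+\frac{\pi_2c^2}n .
\end{equation}
The coefficient of $\nu$ is positive because $t<n$.

The lifted cross-polytope with gap $\gamma$ attains equality in Eq.~\ref{eq:lp1}. It also attains equality in Eq.~\ref{eq:lp2}, since it has $\nu=0$ and $\|\mY\|_F^2=2Nc^2$. This proves $\Ls\ge NF_\diamond(\gamma)$. If equality holds, then $\nu=0$, so every $h_i$ equals $\sqrt\gamma$ and $\va_i=\sqrt c\,\vw_i$ for unit vectors $\vw_i\in\ve^\perp$. Moreover, $\vw_i^\top\vw_j\in\{0,-1\}$ for $i\ne j$. Any $2n$ such vectors in an $n$-dimensional space form a regular cross-polytope.\qed

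\end{document}
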